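\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\PV}{E_{\rm PV}}
\newcommand{\tz}{\tilde z}
\newcommand{\op}{{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Generalization Dynamics of Residual Networks under Gradient Descent\\ with Weight Decay: Vanishing Remainders and the Sharp Grokking Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
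\maketitle

\begin{abstract}
Wang, Kevrekidis and Belkin bound the prediction variation error of a residual network, trained by gradient descent (GD) with weight decay, by a contracting term plus three remainders. They deduce delayed generalization if the remainders are small and GD stays near the global minimizers long enough. We prove a bound that needs neither hypothesis, and a matching lower bound on the delay. Our setting is a pre-normalized residual network with an analytic activation such as tanh, GELU or SiLU, trained in all layers on $N$ noiseless samples of a smooth function on $\RR^d$. The last block starts with random inner weights of size $\alpha$. With learning rate $\eta$ and weight decay $\lambda$, the population error of the clipped network at every step $k$ is at most $\alpha^d(1-\eta\lambda)^{dk}/N$, up to logarithms, plus explicit remainders that vanish in an overparameterized regime. A corresponding bound holds for the prediction variation error. From a Gaussian choice of outer weights, the network fits the data early, fails to generalize until step $(\log(\alpha^d/N)\pm\mathcal O(\log\log N))/(d\eta\lambda)$, and generalizes at all later steps.
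\end{abstract}

\tableofcontents

\section{Introduction}

An overparameterized network can fit its training set in many ways, and its test error depends on which fit the optimizer selects. Norm-based bounds \cite{BFT,DG} apply once the trained weights are known to be small. Analyses of GD close to its initialization give optimal or nearly optimal rates at a prescribed stopping time \cite{Kohler,Zhou}. Neither approach describes a network that first memorizes the data and generalizes only after weight decay has acted for a long time. This behavior is known as grokking \cite{Power}.

Grokking is commonly explained by a fast fitting phase followed by a slow decrease of the norm \cite{Omnigrok,Truong}. The two phases have been established for homogeneous networks \cite{Lyu} and, as $\lambda\to0$, for losses with a nondegenerate manifold of minimizers \cite{BPD}. These results locate the parameters without bounding the test error in general. Kim \cite{Kim} derives an exact equation for the network function and solves it for a model of modular addition; in general, its outcome depends on how the tangent kernel evolves. Overfitting followed by generalization is proved for XOR cluster data in \cite{XOR}. A complete guarantee with a quantified delay is proved for ridge regression in \cite{XVS}.

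The closest work is that of Wang, Kevrekidis and Belkin \cite{WKB}, who treat non-homogeneous analytic residual networks. They isolate the \emph{prediction variation error} $\PV$, the oscillation of the network on cells around the training inputs. Their main estimate \cite[Theorem~5]{WKB} bounds it through a layerwise majorant:
\begin{equation}\label{eq:old}
\PV(\theta^{K_0+k})\le(1-2\eta\lambda)^kE_{\rm PV,layer}(\theta^{K_0})+C\epsilon_{\rm ah}+C\cL_\lambda(\theta^{K_0})+\frac C\lambda\max_{K_0\le j\le K_0+k}\|\nabla\cL(\theta^j)\|.
\end{equation}
Here $\epsilon_{\rm ah}$ measures the failure of homogeneity, $\cL$ is the empirical loss, and $\cL_\lambda$ is the regularized objective. The remainders are not shown to be small. The first does not decrease during training, and the last equals $C\|\theta\|$ at a stationary point of $\cL_\lambda$. Accordingly, \cite[Corollary~3]{WKB} assumes both small remainders and a long stay near the global minimizers. We therefore ask:
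\begin{center}
\emph{Does weight decay provably remove the excess prediction variation,\\ with no hypothesis on the trajectory?}
\end{center}
An upper bound also cannot show that generalization is actually delayed. This raises a second question:
\begin{center}
\emph{At which step does generalization begin?}
\end{center}

We answer both questions for pre-normalized feedforward blocks and an explicit class of initializations. We do not use the dissipativity, stationarity, separation or approximate homogeneity assumptions of \cite{WKB}.
\begin{itemize}
\item \textbf{Optimization.} GD reaches a small empirical loss quickly and keeps it forever. Meanwhile the weights shrink by a factor polynomial in $N$ (Theorem~\ref{thm:opt}).
\item \textbf{Generalization dynamics.}
\begin{itemize}
\item Along any trajectory of polynomially bounded norm, both errors are controlled by the training loss and a capacity that is sublinear in $\|\theta\|^2$, at every width (Theorem~\ref{thm:cap}).
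\item Our main result replaces \eqref{eq:old} by a contraction at rate $d\eta\lambda$ with explicit remainders, valid at all times (Theorem~\ref{thm:main}). The remainders can be made to vanish for widths up to nearly $N^{1+2/d}$.
\end{itemize}
\item \textbf{Grokking.} A lower bound shows that the error can stay large for as long as the contracting term is large (Theorem~\ref{thm:delay}). This determines the grokking time, including its leading constant (Corollary~\ref{cor:grok}). We know of no earlier result that does so for a non-homogeneous network with trained inner weights.
\end{itemize}

Several ingredients come from earlier work. The idea of comparing the trajectory with a shrinking copy of its initialization appears for homogeneous networks in \cite{LG,Lyu}. We use norming sets and local polynomial reproduction \cite{JSW,Wendland}, and integral representations by ridge functions \cite{Murata,Candes}; see \cite{FW} for recent approximation results with fixed sigmoidal features. Smoothness of the activation has been used to remove the width from complexity and compression bounds \cite{Kohler,WWZ}. The clipping and covering arguments are standard \cite{GKKW}.

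\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\op$ for the operator norm. The $L^2$ norms under the population and empirical distributions are $\|\cdot\|_\pi$ and $\|\cdot\|_N$. Throughout, $\gamma=\log N$ and $N$ is sufficiently large. Constants $c,C>0$ may change from line to line. They may depend on the dimension, depth, activation, target, density bounds and other quantities declared fixed. They never depend on $N,\alpha,\lambda,\eta,k$ or the widths. The notation $\tO(\cdot)$ hides a factor $C\gamma^C$. ``With high probability'' means with probability tending to one.

\section{Optimization Theory}

We use the residual networks of \cite{Wang,WKB} with biased, pre-normalized feedforward blocks:
\begin{equation}\label{eq:net}
u_0=x,\qquad u_{\ell+1}=u_\ell+W_\ell\,\sigma\big(V_\ell\tau(u_\ell)+b_\ell\big)\quad(0\le\ell<L),\qquad f(\theta;x)=\theta_Lu_L .
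\end{equation}
Here $\tau(u)=u/\sqrt{1+\|u\|^2}$, $W_\ell\in\RR^{d\times m_\ell}$, $V_\ell\in\RR^{m_\ell\times d}$ and $\theta_L\in\RR^{d\times d}$. For the last block we write $m=m_{L-1}$, $W=W_{L-1}$ and $P=(V_{L-1},b_{L-1})$, whose rows are $p_1,\dots,p_m\in\RR^{d+1}$. The parameters of the earlier blocks, if any, form $\theta_{L-2:0}$. All parameters are trained by
\[
\theta^{k+1}=\theta^k-\eta\nabla\cL_\lambda(\theta^k),\qquad
\cL_\lambda(\theta)=\cL(\theta)+\frac\lambda2\|\theta\|^2,\qquad
\cL(\theta)=\frac1{2N}\sum_{i=1}^N\|f(\theta;x_i)-y_i\|^2 .
\]

\subsection{Assumptions}

\begin{assumption}[Data]\label{as:data}
The inputs are i.i.d.\ from a distribution $\pi$ on the closed unit ball $\Omega\subset\RR^d$. The outputs are $y_i=g(x_i)+\sigma_{\rm data}\xi_i$, where $g:\Omega\to\RR^d$ is bounded and the $\xi_i\sim\mathcal N(0,I)$ are independent of each other and of the inputs. We fix $B\ge\max\{\sigma_{\rm data},1+\sup_\Omega\|g\|\}$.
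\end{assumption}

\begin{assumption}[Activation]\label{as:act}
We have $\sigma(0)=0$, and there are $0<a\le1\le A$ such that:
\begin{enumerate}
\item $\sigma$ extends holomorphically to $\Sigma=\{t\in\mathbb C:|\operatorname{Im}t|\le a(1+|\operatorname{Re}t|)\}$, with $|\sigma'|\le A$ on $\Sigma$;
\item for some $\iota\in\{1,2\}$, the derivative $\psi=\sigma^{(\iota)}$ satisfies $|\psi(t)|\le Ae^{-a|t|}$ on $\RR$ and $\int\psi\ne0$.
\end{enumerate}
\end{assumption}
This holds with $\iota=1$ for tanh and erf, and with $\iota=2$ for GELU, SiLU and softplus minus $\log2$.

\begin{assumption}[Training regime]\label{as:init}
The labels are noiseless, and $g$ is the restriction of a $C^\infty$ function on $\RR^d$. Fix $0<\varepsilon<1/(2d)$ and $C_0\ge3$.
\begin{enumerate}
\item \textbf{Scale and width.} $\alpha\ge N^{1/d}$ and $\alpha^d\gamma^{5d+7}\le m\le N^{C_0}$. The other widths are arbitrary.
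\item \textbf{Initialization.} The rows $p_j^0$ are i.i.d.\ uniform on $\cA_\alpha=\{p:\alpha/4\le\|p\|\le\alpha\}$, and $\theta_L^0=\alpha\sqrt m\,I$. The remaining weights are arbitrary subject to $\|W^0\|\le N^{-\varepsilon}$ and $\|\theta^0_{L-2:0}\|\le\gamma^{-9}$. They may depend on the data and on $P^0$.
\item \textbf{Weight decay.} $N^{-C_0}\le\lambda\le N^{-1}$.
\item \textbf{Learning rate.} $e^{-N}\le\eta\le N^{-C_1}$ for a sufficiently large constant $C_1$.
\end{enumerate}
\end{assumption}
Every condition concerns quantities known before training. Since $m>N$, the network is overparameterized. The large readout allows a small $W^0$ to produce large, rapid oscillations.

\subsection{Convergence to a small empirical loss at all later times}

Put
\[
q=1-\eta\lambda,\qquad \alpha_k=q^k\alpha,\qquad K=\min\{k:\alpha_k\le N^{\varepsilon/2}\}.
\]
Then $c\gamma\le\eta\lambda K\le C\gamma$.

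\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:data}--\ref{as:init}, the following hold with high probability.
\begin{enumerate}
\item For $1\le k\le K$,
\[
\|\theta^k-q^k\theta^0\|\le\gamma^{-5},\qquad \cL(\theta^k)\le\frac1{\eta k}+\lambda .
\]
\item For every $k\ge K$,
\[
\|\theta^k\|^2\le CmN^{\varepsilon},\qquad \cL(\theta^k)\le C\lambda mN^\varepsilon .
\]
\end{enumerate}
\end{theorem}

The convergence result \cite[Theorem~2]{WKB} gives a small loss on an interval of unspecified length, provided that the global minimizers separate the initialization from the origin. Here the interval is infinite and no separation is needed.

The proof uses no lower bound on the eigenvalues of the tangent kernel. Instead, we show that the effect of shrinking the inner weights can be reproduced by a comparably small change of $W$ (Lemma~\ref{lem:rep}). Convexity in $W$ then bounds the total correction that the loss applies to the freely decaying weights (Lemma~\ref{lem:path}).

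\section{Generalization Theory}

Let $T$ be the projection onto the ball of radius $B$ in $\RR^d$, and call $Tf_\theta=T\circ f(\theta;\cdot)$ the clipped network. As in \cite{WKB}, take any partition $\{\Omega_i\}_{i=1}^N$ of $\Omega$, up to $\pi$-null sets, with $x_i\in\Omega_i$. For a function $F$ define
\[
\PV[F]=3\sum_{i=1}^N\int_{\Omega_i}\|F(x)-F(x_i)\|^2\,d\pi(x),\qquad \kappa=N\max_i\pi(\Omega_i)\ge1 .
\]
A good predictor must vary as the target does, so the natural benchmark is $\PV[g]$. Both $2\PV[g]$ and the imbalance factor $\kappa$ already occur in the population bound of \cite{WKB}, where the former is called $E_{\rm data,II}$.

\subsection{A bound along arbitrary trajectories}

\begin{definition}[Capacity]
Let $n_\rho(\theta)$ be the number of rows of $V_0,\dots,V_{L-1}$ with norm greater than $\rho$. Set
$\mathfrak c(\theta)=\min_{\rho\in\{1,2,\dots\}}\big(\rho^d+n_\rho(\theta)\big)$.
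\end{definition}
Since $n_\rho(\theta)\le\|\theta\|^2/\rho^2$, we have
\begin{equation}\label{eq:capnorm}
\mathfrak c(\theta)\le C\big(1+\|\theta\|^{2d/(d+2)}\big).
\end{equation}

\begin{theorem}\label{thm:cap}
Suppose Assumptions~\ref{as:data} and~\ref{as:act} hold, and fix $C_*>0$. Let $\cL_g=\frac1{2N}\sum_i\|y_i-g(x_i)\|^2$ and, for a sufficiently large $C$,
\[
\cE(\theta)=\cL(\theta)-\cL_g+C\gamma^{d+1}\,\frac{\mathfrak c(\theta)}N .
\]
With high probability, simultaneously for all widths, all $\|\theta\|\le N^{C_*}$ and all partitions,
\[
\|Tf_\theta-g\|_\pi^2\le8\,\cE(\theta),\qquad \PV[Tf_\theta]\le2\PV[g]+150\,\kappa\,\cE(\theta).
\]
\end{theorem}
This theorem allows label noise and any training algorithm. The exponent in \eqref{eq:capnorm} matters below: the norm bound in Theorem~\ref{thm:opt} exceeds $N$, so a capacity linear in $\|\theta\|^2$ would be useless.

\subsection{Dynamics of the prediction variation error}

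For a sufficiently large constant $C$, define
\[
K_\pm=\frac{\log(\alpha^d/N)\pm C\log\log N}{d\,\eta\lambda}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:init}, the following hold with high probability.
\begin{enumerate}
\item For every $k\ge1$ and every partition,
\[
\|Tf_{\theta^k}-g\|^2_\pi\le C\mathcal R_k,\qquad \PV[Tf_{\theta^k}]\le2\PV[g]+C\kappa\mathcal R_k,
\]
where
\begin{equation}\label{eq:new}
\mathcal R_k=(1-\eta\lambda)^{dk}\,\frac{\gamma^{d+1}\alpha^d}{N}+\frac1{\eta k}+N^\varepsilon\Big(\lambda m+\frac{m^{d/(d+2)}}N\Big).
\end{equation}
\item Suppose also that $\pi$ has a density bounded below by a positive constant on $\Omega$. For $K_+\le k\le K$, neither clipping nor the factor $\kappa$ is needed:
\[
\sup_{x\in\Omega}\|f(\theta^k;x)-g(x)\|^2\le CN\lambda,\qquad \PV[f_{\theta^k}]\le2\PV[g]+CN\lambda .
\]
\end{enumerate}
\end{theorem}

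In contrast to \eqref{eq:old}, the right side of \eqref{eq:new} contains no homogeneity defect and no quantity that depends on the trajectory. If $m\le N^{1+2/d-\delta}$ and $\lambda m\le N^{-\delta}$ for a fixed $\delta>0$, its last term is polynomially small once $\varepsilon$ is small enough.

The contraction also has a different source. In \eqref{eq:old}, weight decay reduces the amplitude of the oscillations. In \eqref{eq:new}, it reduces their frequency $\alpha_k$, until the sample spacing $N^{-1/d}$ is fine enough for the loss to detect and remove them.

\subsection{Necessary condition for generalization: a lower bound on the delay}

\begin{theorem}\label{thm:delay}
Suppose Assumptions~\ref{as:data}--\ref{as:init} hold, $\pi$ has a bounded density, and $m\le N^{7/6}$. Let $\theta^0_{L-2:0}=0$, and let $W^0$ have i.i.d.\ $\mathcal N(0,m^{-2})$ entries, independent of $P^0$ and the data. With high probability, for every $0\le k\le K_-$,
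\[
\|f_{\theta^k}-g\|_\pi^2\ge\|Tf_{\theta^k}-g\|^2_\pi\ge\tfrac12 .
\]
\end{theorem}
This $W^0$ satisfies the norm condition of Assumption~\ref{as:init} with high probability. At any one step the loss sees only $N$ directions of each row of $W$, but these directions change as the features shrink. The main point of the proof is that only $\tO(N)$ directions are damped over the entire period (Lemma~\ref{lem:trace}).

\subsection{The grokking time}

\begin{corollary}\label{cor:grok}
Fix $0<\mu<\min\{1/6,2/d\}$ and a sufficiently small $\varepsilon$. In the setting of Theorem~\ref{thm:delay}, take $\alpha^d=N^{1+\mu}$, $m=\lceil\alpha^d\gamma^{5d+7}\rceil$ and $\lambda\le N^{-3}$. With high probability:
\begin{enumerate}
\item $\cL(\theta^k)\le C/N$ for all $k\ge N/\eta$;
\item $\|Tf_{\theta^k}-g\|_\pi^2\ge1/2$ for all $k\le K_-$;
\item $\sup_{k\ge K_+}\|Tf_{\theta^k}-g\|^2_\pi=o(1)$.
\end{enumerate}
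Here $K_\pm=(1+o(1))\,\mu\log N/(d\eta\lambda)$.
\end{corollary}
The three claims are Theorems~\ref{thm:opt}, \ref{thm:delay} and~\ref{thm:main}, respectively. The transition occupies a fraction $\mathcal O(\log\log N/\log N)$ of the delay, so it is abrupt even on a linear time axis.

The results also identify a critical norm. By Theorem~\ref{thm:cap}, every network with $\|\theta\|^2\le N^{1+2/d}\gamma^{-C}$ and vanishing loss on noiseless data generalizes after clipping. Conversely, take $\alpha^d=N\gamma^{C}$, the smallest admissible $m$ and $\lambda=N^{-3}$ in Theorems~\ref{thm:opt} and~\ref{thm:delay}. This gives iterates with $\|\theta\|^2=\tO(N^{1+2/d})$ that fit the data and do not generalize.

\section{Discussions}

The smallness and residence-time hypotheses of \cite{WKB} can thus be replaced by conditions on the initialization, and the resulting grokking time is sharp. Our setting is narrower than theirs in several ways. We treat feedforward blocks and independent inputs, and we bound the prediction variation of the whole network, not of individual layers. The dynamical theorems require noiseless labels, a smooth target, a polynomially small learning rate and a fixed dimension. The earlier blocks start small, and they are zero in the lower bound. After step $K$ we do not track individual weights, so the guarantee there concerns the clipped network. Extending the dynamics to noisy labels, or to large initial weights in every block, remains open.

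\appendix
\section*{Appendix}

Set $J=\lceil\gamma^2\rceil$, $h=\gamma^{-5}$ and $\tz=(z,1)$. A quantity is \emph{negligible} if it is $\mathcal O(N^{-p})$ for every fixed $p$, uniformly in all other variables. We write $X\approx Y$ if $X-Y$ is negligible. For functions of $z$ or $x$, this is meant uniformly on the unit ball. Negligible quantities remain negligible after multiplication by $N^C$.

On any ball $\|\theta\|\le N^{C}$, the network and its first two derivatives are bounded by a power of $N$, whatever the widths. This follows from the chain rule, $|\sigma(t)|\le A|t|$, the boundedness of $\sigma'$ and $\sigma''$, and the inequality $\|v\odot v'\|\le\|v\|\|v'\|$ for entrywise products. Hence second-order terms in one step are $\mathcal O(\eta^2N^C)$. Their sum over $K$ steps is $\mathcal O(\eta N^{C})$, which is below any prescribed power of $1/N$ when $C_1$ is large.

\section{Optimization}

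\subsection{Reproducing functions with the last block}

\begin{lemma}[Norming sets]\label{lem:norming}
Let $Q$ be a cube of side $\delta$ in dimension at most $d+1$. Let $X\subset Q$ be a finite set within distance $C\delta h$ of every point of $Q$. Every polynomial $R$ of degree at most $J$ satisfies
\[
\sup_Q\|\nabla R\|\le CJ^2\delta^{-1}\sup_Q|R|,\qquad \sup_Q|R|\le2\max_X|R| .
\]
If $F$ is holomorphic and bounded by $N^C$ on the concentric polydisc of radius $2\delta$, then its Taylor polynomial $R$ of degree $J$ satisfies $R\approx F$ and $\delta\nabla R\approx\delta\nabla F$ on $Q$.
\end{lemma}
\begin{proof}
Apply Markov's inequality $\sup_{[-1,1]}|R'|\le J^2\sup_{[-1,1]}|R|$ on coordinate lines. The second bound follows because $J^2h\to0$. Cauchy's estimates on complex lines through the center give $|F-R|\le N^C2^{-J}$ on the polydisc of radius $\delta$. They then bound the gradient on $Q$.
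\end{proof}

Consider a scale $s\in[N^{\varepsilon/2}/2,\alpha]$, and equip $\cA_s$ with the metric
\[
{\rm dist}_s(p,p')=s\Big\|\frac p{\|p\|}-\frac{p'}{\|p'\|}\Big\|+\frac{\big|\|p\|-\|p'\|\big|}s .
\]
A ball of radius $t\le4$ in $\cA_s$ has uniform measure comparable to $t^{d+1}s^{-d}$. Call $(\bar p_j)_{j\le m}\subset\cA_s$ \emph{$s$-regular} if every ball of radius $h$ contains at least $ch^{d+1}m/s^d$ of the points, and every ball of radius $1$ contains at most $Cm/s^d$.

With high probability, $(q^kp_j^0)_j$ is $\alpha_k$-regular for all $k\le K$. Indeed, after rescaling to $\cA_\alpha$, metrics whose scales differ by a factor of at most two agree up to a factor of two. It therefore suffices to treat dyadic scales, balls of radii $h/4$ and $4$, and centers in an $h/4$-net. There are at most $N^C$ such balls, each with expected count at least $c\gamma^2$, so Chernoff's bound applies. We work on this event from now on.

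In the next two lemmas, $(\bar p_j)$ is $s$-regular, $\|p_j-\bar p_j\|\le h$ for all $j$, and $\phi(z)=(\sigma(p_j\cdot\tz))_{j\le m}$.

\begin{lemma}[Local reproduction]\label{lem:rep}
Let $\bar p\in\cA_s$ and $\|p-\bar p\|\le h$. Let $\zeta(z)$ be one of
\[
\sigma(p\cdot\tz),\qquad(\bar p\cdot\tz)\,\sigma'(p\cdot\tz),\qquad\frac{\sigma(p\cdot\tz)-\sigma(\bar p\cdot\tz)}{\|p-\bar p\|}\quad(\text{zero if }p=\bar p).
\]
\begin{enumerate}
\item We have $\zeta\approx\mathsf a\cdot\phi$ for a vector $\mathsf a$ supported on $\{j:{\rm dist}_s(\bar p_j,\bar p)\le1\}$ with $\|\mathsf a\|^2=\tO(s^d/m)$.
\item If $\zeta_j$ is such a function with $\bar p=\bar p_j$ for each $j$, then $(\zeta_j)_j\approx\mathsf B\phi$ for a matrix with $\|\mathsf B\|_\op=\tO(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p_*=s\bar p/\|\bar p\|$, and write nearby rows as $r(p_*+y)$ with $y\in p_*^\perp\cong\RR^d$. For $r\in[1/5,6/5]$ and $\|y\|\le1$, distance in the coordinates $(r,y)$ is comparable to ${\rm dist}_s$ and is at most $C$ times Euclidean distance. For a small constant $\delta$, take a cube $Q=I\times[-\delta/2,\delta/2]^d$ containing $p$ and $\bar p$, with $I\subset[1/4-h,1+h]$.

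Fix $\|z\|\le1$, and let $t=r(p_*+y)\cdot\tz$ and $t_*=p_*\cdot\tz$. On the concentric polydisc of radius $2\delta$,
\[
|\operatorname{Im}t|\le2\delta|t_*|+C\delta,\qquad|\operatorname{Re}t|\ge|t_*|/6-C\delta .
\]
Thus $t\in\Sigma$ if $\delta$ is small, and $F(r,y)=\sigma(t)$ is holomorphic and bounded by $Cs$ there.

Cut $Q$ into equal subcubes of side between $C'h$ and $2C'h$, with $C'$ large. Their centers lie in $\cA_s$. By regularity, the interior of each contains at least $\nu=\lceil ch^{d+1}m/s^d\rceil$ of the $p_j$. This yields $\nu$ disjoint sets $X$ to which Lemma~\ref{lem:norming} applies. All their indices lie in the required support.

We have $\zeta(z)=\Lambda F$ for a linear functional $\Lambda$ independent of $z$, with $|\Lambda F|\le C\sup_Q(|F|+\|\nabla F\|)$. For the second choice of $\zeta$, this uses $\bar p\cdot\nabla_p=r\partial_r-(p-\bar p)\cdot\nabla_p$. Hence $|\Lambda R|\le CJ^2\max_X|R|$ for polynomials of degree at most $J$. By the Hahn--Banach theorem, $\Lambda$ agrees on these polynomials with a combination of evaluations on $X$ whose coefficients have $\ell^1$ norm at most $CJ^2$. Averaging over the $\nu$ sets gives $\|\mathsf a\|^2\le CJ^4/\nu$. Applying the identity to the Taylor polynomial of $F$ proves the first claim.

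For the second, let the rows of $\mathsf B$ be the vectors just constructed. Each index lies in at most $Cm/s^d$ of their supports. By Cauchy--Schwarz, $\|\mathsf Bv\|^2\le\tO(s^d/m)\,(Cm/s^d)\|v\|^2$.
\end{proof}

For $F(z)=\int e^{i\xi\cdot z}\widehat F(\xi)\,d\xi$, put $\|F\|_*^2=\int|\widehat F|^2(1+\|\xi\|)^{d+1}d\xi$.

\begin{lemma}[Band-limited functions]\label{lem:band}
There is $c_0>0$ with the following property. If $F$ is real, $\widehat F$ is supported in $\{\|\xi\|\le c_0s\}$ and $\|F\|_*\le1$, then $F\approx\mathsf a\cdot\phi$ for some $\mathsf a$ with $\|\mathsf a\|=\tO(m^{-1/2})$.
\end{lemma}
\begin{proof}
Let $\rho=0.3s$ and $\psi^\sharp(t)=\int\psi(u)e^{-itu}du$. Choose $c_0$ so that $|\psi^\sharp(r/\rho)|\ge c$ for $0\le r\le c_0s$. For a unit vector $\omega$,
\[
\int\psi(\rho\,\omega\cdot z+b)e^{-irb/\rho}\,db=e^{ir\omega\cdot z}\psi^\sharp(r/\rho).
\]
Polar coordinates therefore give
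\[
F(z)=\int_{S^{d-1}}\int_\RR\psi(\rho\,\omega\cdot z+b)\,G(\omega,b)\,db\,d\omega,\qquad
G(\omega,b)=\int_0^{c_0s}\frac{\widehat F(r\omega)}{\psi^\sharp(r/\rho)}e^{-irb/\rho}r^{d-1}dr .
\]
Insert a smooth cutoff $\chi(b/\rho)$, with $\chi=1$ on $[-2,2]$ and support in $[-3,3]$. The error is at most $Ce^{-a\rho}\|\widehat F\|_{L^1}$, which is negligible. Integration by parts yields
\[
F(z)\approx\iint\sigma(\rho\,\omega\cdot z+b)\,G_1(\omega,b)\,db\,d\omega,\qquad G_1=(-\partial_b)^\iota\big[\chi(b/\rho)G\big].
\]
By Plancherel's theorem in $b$,
\[
\iint|G_1|^2\le C\rho\int|\widehat F|^2\Big(\frac{1+\|\xi\|}\rho\Big)^{2\iota}\|\xi\|^{d-1}d\xi\le\frac C\rho .
\]
The cylinder $\{p=(\rho\omega,b):|b|\le3\rho\}$ lies in $\cA_s$. Let $\mathsf a(p)$ reproduce $\sigma(p\cdot\tz)$ as in Lemma~\ref{lem:rep}, after rounding $p$ to a negligibly fine finite grid to ensure measurability. Set $\mathsf a=\operatorname{Re}\iint\mathsf a(p)G_1$, so that $F\approx\mathsf a\cdot\phi$.

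A ${\rm dist}_s$-ball of radius $2$ meets the cylinder in a set of bounded Euclidean diameter, hence of $db\,d\omega$-measure at most $C\rho^{1-d}$. For every unit vector $v$,
\[
|\mathsf a\cdot v|^2\le\iint|G_1|^2\iint|\mathsf a(p)\cdot v|^2\le\frac C\rho\,\tO\Big(\frac{s^d}m\Big)\rho^{1-d}=\tO(1/m).\qedhere
\]
\end{proof}

For a parameter $\theta$, write $\phi_\theta(x)=\sigma(P\tz)$ with $z=\tau(u_{L-1}(x))$. Thus $f(\theta;x)=\theta_L(u_{L-1}+W\phi_\theta)$.

\begin{lemma}\label{lem:comp}
Suppose $\|\theta_{L-2:0}\|\le h$ and the rows of $P$ are within $h$ of an $s$-regular configuration. There are matrices $W_u,W_g$ of norm $\tO(m^{-1/2})$ with $W_u\phi_\theta\approx u_{L-1}$ and $W_g\phi_\theta\approx g$.
\end{lemma}
\begin{proof}
Each earlier residual branch is bounded, has Lipschitz constant at most $1/2$, and has derivatives of each order bounded independently of its width. So $x\mapsto u_{L-1}$ is a diffeomorphism of $\RR^d$, and it and its inverse have uniformly bounded derivatives of each positive order.

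The image of $\Omega$ under $x\mapsto z$ lies in a fixed ball of radius less than one. Regard $u_{L-1}$ and $g$ as functions of $z$. Multiply them by a fixed smooth cutoff that equals one on that ball and is supported inside the open unit ball. Their coordinates then range over a bounded subset of $C_c^\infty$. Truncating the Fourier transforms to $\|\xi\|\le c_0s$ causes a negligible error and leaves $\|\cdot\|_*\le C$. Now apply Lemma~\ref{lem:band}.
\end{proof}

\subsection{Deviation from free decay}

We treat two iterations together:
\[
\theta^{j+1}=q\theta^j-\eta G_j,\qquad G_j=\Pi\nabla\cL(\theta^j).
\]
The choice $\Pi=I$ is GD. If $\Pi$ is the projection onto the coordinates of $W$, we call the iteration the \emph{reference dynamics}; it is used in Appendix~\ref{app:delay}. Put $\Delta^j=\theta^j-q^j\theta^0$.

\begin{lemma}\label{lem:path}
Let $1\le k\le K$, $m^{-1/2}\le w\le H\le1$ and $\|W^0\|\le w$. Suppose that for each $j<k$ we have $\|\Delta^j\|\le1$ and:
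\begin{enumerate}
\item[(a)] replacing $W^j$ in $\theta^j$ by some matrix of norm at most $w$ gives loss at most $\lambda w^2$;
\item[(b)] $|\ip{\nabla\cL(\theta^j)}{q^j\theta^0}|\le H\|G_j\|+\lambda w^2$.
\end{enumerate}
Then
\begin{equation}\label{eq:path}
\begin{gathered}
\|\Delta^k\|\le C\gamma^3H,\qquad\eta\sum_{j<k}\|G_j\|\le C\gamma^4H,\qquad\|W^k\|^2\le C\gamma^4wH,\\
\cL(\theta^k)\le C\gamma^4H^2\Big(\frac1{\eta k}+\gamma\lambda\Big).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $D_j=G_j+\lambda\Delta^j$ and $S_i=\eta\sum_{j<i}\|D_j\|$ for $i\le k$. Since $\Delta^{j+1}=\Delta^j-\eta D_j$,
\[
\|\Delta^i\|\le S_i,\qquad\eta\sum_{j<i}\|G_j\|\le(1+\eta\lambda i)S_i\le C\gamma S_i .
\]

\textbf{Step 1: convexity.} The loss is convex in $W$, so (a) gives
$\cL(\theta^j)\le\lambda w^2+\ip{\nabla_W\cL(\theta^j)}{W^j}+w\|G_j\|$.
Also $\|W^{j+1}\|^2\le\|W^j\|^2-2\eta\ip{\nabla_W\cL(\theta^j)}{W^j}+\eta^2N^C$. Summing,
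\begin{equation}\label{eq:convex}
\|W^i\|^2+2\eta\sum_{j<i}\cL(\theta^j)\le C\gamma w(w+S_i).
\end{equation}

\textbf{Step 2: a weighted energy estimate.} Let $E_j=\cL(\theta^j)+\frac\lambda2\|\Delta^j\|^2$. We have $\Pi D_j=D_j$ and $\theta^{j+1}-\theta^j=-\eta D_j-\eta\lambda q^j\theta^0$. Taylor expansion and (b) give
\[
E_{j+1}-E_j\le-\eta\|D_j\|^2+\eta\lambda\big(H\|G_j\|+\lambda w^2\big)+\eta^2N^C .
\]
Choose $t_0=N^{-C}\le1$ with $t_0E_0\le1/m$. For a small constant $c_1$, set
\[
k_1=\lfloor c_1/(\eta\lambda\gamma)\rfloor,\qquad t_j=t_0+\eta\min\{j,k_1\},
\]
so that $\lambda t_j\le2$. Multiply the energy inequality by $t_{j+1}$ and sum, using
\[
\sum_{j<i}t_{j+1}(E_{j+1}-E_j)=t_iE_i-t_0E_0-\eta\sum_{j<\min\{i,k_1\}}E_j .
\]
Together with \eqref{eq:convex}, this yields
\begin{equation}\label{eq:energy}
t_iE_i+\eta\sum_{j<i}t_{j+1}\|D_j\|^2\le C\gamma H(H+S_i)+\frac{c_1}\gamma S^2_{\min\{i,k_1\}} .
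\end{equation}

\textbf{Step 3: the path length.} By Cauchy--Schwarz, $S_i^2$ is at most $\eta\sum_{j<i}t_{j+1}^{-1}$ times the right side of \eqref{eq:energy}. For $i\le k_1$ this factor is at most $\log(t_i/t_0)\le C'\gamma$, with $C'$ independent of $c_1$. Taking $c_1\le1/(2C')$ absorbs the last term and gives $S_i\le C\gamma^2H$.

For general $i\le k$ the factor is at most $C'\gamma+K/k_1\le C\gamma^2$. Hence $S_i^2\le C\gamma^3HS_i+C\gamma^5H^2$, and $S_i\le C\gamma^3H$. Substituting into \eqref{eq:convex} and \eqref{eq:energy}, and using $1/t_k\le1/(\eta k)+C\gamma\lambda$, proves \eqref{eq:path}.
\end{proof}

\subsection{Convergence under GD with weight decay}

\begin{proposition}\label{prop:track}
There are constants $C_2,C_3$ such that GD satisfies \eqref{eq:path} for all $1\le k\le K$, with
\[
w=\max\{\|W^0\|,\gamma^{C_2}m^{-1/2}\},\qquad H=2\|\theta^0_{L-2:0}\|+\gamma^{C_3}w .
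\]
If $\theta^0_{L-2:0}=0$, the same holds for the reference dynamics.
\end{proposition}
\begin{proof}
Note that $w\le N^{-\varepsilon}$ and $H\le3\gamma^{-9}$. We prove by induction that
\begin{equation}\label{eq:ind}
\|\Delta^j\|\le h/2,\qquad\|W^j\|^2\le\gamma^5wH .
\end{equation}
This holds at $j=0$, and \eqref{eq:path} implies it at $j=k$. It therefore suffices to derive (a) and (b) of Lemma~\ref{lem:path} from \eqref{eq:ind}.

Write $\theta=\theta^j$ and $\beta_j=\alpha_j\sqrt m$. Then $\|\theta_L-\beta_jI\|\le h$, so $\|\theta_L^{-1}\|_\op\le2/\beta_j$. Lemma~\ref{lem:comp} applies with $s=\alpha_j$. The matrix $\theta_L^{-1}W_g-W_u$ gives negligible loss, and both it and $W_u$ have norm at most $w$ if $C_2$ is large. This proves (a).

For (b), split the inner product by parameter blocks. The earlier blocks contribute at most $\|\theta^0_{L-2:0}\|\|G_j\|$, and $W$ contributes at most $w\|G_j\|$. Let $\mathsf r_i=f(\theta;x_i)-y_i$, so that $\nabla_W\cL=N^{-1}\sum_i\theta_L^\top\mathsf r_i\phi_\theta(x_i)^\top$. Since $u_L\approx(W+W_u)\phi_\theta$, the readout contributes
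\[
\frac{\beta_j}N\sum_i\mathsf r_i\cdot u_L(x_i)\approx\ip{\nabla_W\cL}{\beta_j\theta_L^{-1}(W+W_u)} .
\]
The derivative of $\phi_\theta$ with respect to $P$ in the direction $q^jP^0$ has entries $(q^jp_l^0\cdot\tz)\sigma'(p_l\cdot\tz)$. By Lemma~\ref{lem:rep}, it equals $\mathsf B\phi_\theta$ up to a negligible error. Hence
\[
\ip{\nabla_P\cL}{q^jP^0}\approx\ip{\nabla_W\cL}{W\mathsf B}.
\]
Altogether, for a constant $C_4$ independent of $C_3$,
\[
|\ip{\nabla\cL(\theta^j)}{q^j\theta^0}|\le\Big(\frac H2+\gamma^{C_4}(\|W^j\|+w)\Big)\|G_j\|+\lambda w^2 .
\]
Take $C_3=2C_4+6$. Then \eqref{eq:ind} gives $\gamma^{C_4}(\|W^j\|+w)\le2\gamma^{-1/2}H\le H/2$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The first part follows from Proposition~\ref{prop:track} and $H\le3\gamma^{-9}$. It gives $\cL(\theta^K)\le2\lambda$ and $\|\theta^K\|^2\le Cm\alpha_K^2$, so $\cL_\lambda(\theta^K)\le C\lambda mN^\varepsilon$.

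The sublevel set of $\cL_\lambda$ at this value lies in a ball of radius $R=C(mN^\varepsilon)^{1/2}$. On the ball of radius $2R$, the Hessian of $\cL_\lambda$ has norm at most $N^C\le1/\eta$. Consider a GD step that starts in the sublevel set. By Taylor's theorem, $\cL_\lambda$ stays at or below its starting value along the segment for as long as the segment remains in the larger ball. By continuity, the segment never leaves the smaller ball. Thus $\cL_\lambda(\theta^k)\le\cL_\lambda(\theta^K)$ for all $k\ge K$, which proves the second part.
\end{proof}

\section{Generalization}

\subsection{The capacity bound}

\begin{lemma}\label{lem:entropy}
Let $R=N^{C_*}$, $1\le\rho\le R+1$ and $n\ge0$. The networks of arbitrary widths with $\|\theta\|\le R$ and $n_\rho(\theta)\le n$ have an $N^{-2}$-net in the uniform norm on $\Omega$ whose log-cardinality is at most $C\gamma^{d+1}(\rho^d+n)$.
\end{lemma}
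\begin{proof}
Each map $u_\ell\mapsto u_{\ell+1}$ is $CR^2$-Lipschitz, and $\|u_L\|\le CR^2$. It therefore suffices to approximate $\theta_L$, and each branch $z\mapsto\sum_jw_j\sigma(v_j\cdot z+b_j)$ on the unit ball, to accuracy $N^{-C}$.

The neurons with $\|v_j\|>\rho$ have at most $n(2d+1)$ parameters. Discretizing them costs $Cn\gamma$ in log-cardinality.

For any other neuron, $t\mapsto\sigma(\|v_j\|t+b_j)-\sigma(b_j)$ is holomorphic and bounded by $2A\|v_j\|$ inside the ellipse with foci $\pm1$ and semi-minor axis $a/\rho$. We use Bernstein's theorem \cite[Theorem~8.2]{Trefethen}: a holomorphic function bounded by $M$ in such an ellipse, with sum of semi-axes $r$, is within $2Mr^{-D}/(r-1)$ of a polynomial of degree $D$ on $[-1,1]$. Here $r\ge1+a/\rho$ and $\sum_j\|w_j\|\|v_j\|\le R^2$. So the sum of all these neurons is within
\[
CR^2\rho\,(1+a/\rho)^{-D}
\]
of a polynomial in $z$ of degree $D$, and $D=\lceil C\rho\gamma\rceil$ suffices. The polynomial is bounded by $CR^2$ on the unit ball and lies in a space of dimension at most $d(D+1)^d$. A volumetric net in this space costs $C\rho^d\gamma^{d+1}$. Sum over the $L$ blocks.
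\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Fix a function $F$ and $t>0$. Conditionally on the inputs, the Gaussian tail bound gives, with probability at least $1-e^{-t}$,
\[
\sigma_{\rm data}\ip{\xi}{F-g}_N\le\tfrac18\|F-g\|_N^2+4B^2t/N .
\]
The variable $Z=\|TF(x)-g(x)\|^2/(4B^2)$ lies in $[0,1]$, so $\EE e^{-Z}\le e^{-\EE Z/2}$. By Markov's inequality, with probability at least $1-e^{-t}$,
\[
\|TF-g\|_\pi^2\le2\|TF-g\|^2_N+8B^2t/N .
\]
Apply both bounds to the nets of Lemma~\ref{lem:entropy}, for all integers $\rho\le R+1$ and $n\le R^2$, with $t=C\gamma^{d+1}(\rho^d+n)$. For large $C$, the total failure probability is $o(1)$. Also $\sigma_{\rm data}\|\xi\|_N\le N$ with high probability.

Given $\theta$, use the net for a pair $(\rho,n)$ that attains $\mathfrak c(\theta)$. Since $T$ is $1$-Lipschitz and fixes $g$, passing from the net to $f_\theta$ gives
\[
\sigma_{\rm data}\ip\xi{f_\theta-g}_N\le\tfrac14\|f_\theta-g\|_N^2+Ct/N,\qquad
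\|Tf_\theta-g\|_\pi^2\le2\|f_\theta-g\|^2_N+Ct/N .
\]
Now $\cL(\theta)-\cL_g=\frac12\|f_\theta-g\|_N^2-\sigma_{\rm data}\ip\xi{f_\theta-g}_N$. Hence $\|f_\theta-g\|_N^2\le4\cE(\theta)$ and $\|Tf_\theta-g\|^2_\pi\le8\cE(\theta)$. Finally, the triangle inequality gives
\[
\sqrt{\PV[Tf_\theta]/3}\le\sqrt{\PV[g]/3}+\|Tf_\theta-g\|_\pi+\sqrt\kappa\,\|Tf_\theta-g\|_N\le\sqrt{\PV[g]/3}+5\sqrt{\kappa\cE(\theta)} .
\]
Squaring finishes the proof.
\end{proof}

\subsection{Prediction variation error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:opt}, the whole trajectory has norm at most $N^C$, so Theorem~\ref{thm:cap} applies with $\cL_g=0$. For $k\le K$, every inner row has norm at most $\alpha_k+1$, so $\mathfrak c(\theta^k)\le C\alpha_k^d$. For $k\ge K$, \eqref{eq:capnorm} gives $\mathfrak c(\theta^k)\le C(mN^\varepsilon)^{d/(d+2)}$. Adding the loss bounds of Theorem~\ref{thm:opt} yields $\cE(\theta^k)\le C\mathcal R_k$. This proves the first part.

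For the second part, let $K_+\le k\le K$. Then $\alpha_k^d\le N\gamma^{-C}$ with $C$ as large as we wish. Also $\eta\lambda k\ge1$, so $\cL(\theta^k)\le2\lambda$. By a union bound over a net, with high probability every ball of radius $(\gamma^2/N)^{1/d}$ contained in $\Omega$ contains an input. Each $x\in\Omega$ lies in a suitably rotated cube $Q\subset\Omega$ of side $\delta=c/\alpha_k$. The inputs in $Q$ then satisfy the hypothesis of Lemma~\ref{lem:norming}.

Since $\|\theta^k_{L-2:0}\|\le1$, the map $x\mapsto\tau(u_{L-1})$ extends holomorphically, with bounded derivative, to a fixed complex neighborhood of $\Omega$. For small $c$, every preactivation of the last block therefore stays in $\{|\operatorname{Im}t|\le a\}$ on the polydisc of radius $2\delta$ around the center of $Q$. So $f_{\theta^k}$ is within a negligible error of a polynomial of degree $J$ on $Q$. Since $\delta\le N^{-c}$, a Taylor polynomial of fixed large degree approximates $g$ on $Q$ to accuracy $\sqrt\lambda$. Applying Lemma~\ref{lem:norming} to each coordinate of the difference gives
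\[
\sup_Q\|f_{\theta^k}-g\|\le C\max_i\|f(\theta^k;x_i)-y_i\|+C\sqrt\lambda\le C\sqrt{N\lambda}.
\]
The bound on $\PV[f_{\theta^k}]$ follows from the triangle inequality.
\end{proof}

\subsection{The delay}\label{app:delay}

Assume the hypotheses of Theorem~\ref{thm:delay}, and condition on the data and $P^0$. The earlier blocks have zero gradient at zero because $\sigma(0)=0$, so they remain zero. With $z=\tau(x)$, define
\[
\bar\phi_k(x)=\sigma(q^kP^0\tz),\qquad
\bar\cL_k(W)=\frac1{2N}\sum_i\big\|\beta_k\big(x_i+W\bar\phi_k(x_i)\big)-y_i\big\|^2,\qquad\beta_k=\alpha_k\sqrt m .
\]
The reference dynamics is $\bar W^{k+1}=q\bar W^k-\eta\nabla\bar\cL_k(\bar W^k)$ with $\bar W^0=W^0$. Lemma~\ref{lem:comp} provides matrices $U_k$, independent of $W^0$, with $U_k\bar\phi_k(x)\approx x$ and $\|U_k\|=\tO(m^{-1/2})$.

\begin{lemma}[Comparison with the reference dynamics]\label{lem:compare}
If $\|W^0\|\le\gamma m^{-1/2}$, then for each $k\le K$ there is a matrix $Z_k$ with $\|Z_k\|=\tO(m^{-3/4})$ and
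\[
f_{\theta^k}\approx\beta_k(\bar W^k+U_k+Z_k)\bar\phi_k .
\]
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:track} to both iterations. Each of
\[
\|\Delta^k\|,\quad\|W^k\|,\quad\|\bar W^k\|,\quad\eta\sum_{j<K}\|\nabla\cL(\theta^j)\|,\quad\eta\sum_{j<K}\|\nabla\bar\cL_j(\bar W^j)\|
\]
is $\tO(m^{-1/2})$. Write $\theta_L^k=\beta_k(I+\Theta)$. Lemma~\ref{lem:rep}, applied to difference quotients with the unperturbed rows as nodes, gives $\phi_{\theta^k}\approx(I+\mathsf E)\bar\phi_k$. Here $\|\Theta\|_\op+\|\mathsf E\|_\op=\tO(m^{-1/2})$. Thus
\[
f(\theta^k;x)\approx\beta_k\big(x+(W^k+Y_k)\bar\phi_k(x)\big),\qquad Y_k=W^k\mathsf E+\Theta\big(U_k+W^k(I+\mathsf E)\big),
\]
with $\|Y_k\|=\tO(1/m)$.

Let $\Gamma_k=\nabla\bar\cL_k(W^k+Y_k)$ and $\bar\Gamma_k=\nabla\bar\cL_k(\bar W^k)$. Then $\nabla_W\cL(\theta^k)\approx(I+\Theta)^\top\Gamma_k(I+\mathsf E)^\top$. Up to negligible terms, this implies
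\[
\|\Gamma_k\|\le2\|\nabla\cL(\theta^k)\|,\qquad\|\nabla_W\cL(\theta^k)-\Gamma_k\|\le\tO(m^{-1/2})\|\Gamma_k\| .
\]
Put $e_k=W^k-\bar W^k$, so $\|e_k\|=\tO(m^{-1/2})$. Convexity of $\bar\cL_k$ gives $\ip{\Gamma_k-\bar\Gamma_k}{e_k+Y_k}\ge0$. Therefore
\begin{align*}
\|e_{k+1}\|^2&\le\|e_k\|^2-2\eta\ip{\nabla_W\cL(\theta^k)-\bar\Gamma_k}{e_k}+\eta^2N^C\\
&\le\|e_k\|^2+\eta\,\tO(1/m)\big(\|\nabla\cL(\theta^k)\|+\|\bar\Gamma_k\|\big)+\eta\lambda m^{-2}.
\end{align*}
Summing from $e_0=0$ gives $\|e_k\|^2=\tO(m^{-3/2})$. Take $Z_k=e_k+Y_k$.
\end{proof}

Let $\Psi_k\in\RR^{N\times m}$ have rows $(qN)^{-1/2}\beta_k\bar\phi_k(x_i)^\top$, and define
\[
M_0=I,\qquad M_{k+1}=(I-\eta\Psi_k^\top\Psi_k)M_k .
\]
If $v^0\in\RR^m$ is the first row of $W^0$, then the first row of $\bar W^k+U_k$ is
\begin{equation}\label{eq:affine}
v^k=q^kM_kv^0+(\text{a vector independent of }W^0).
\end{equation}

\begin{lemma}[Few directions are damped]\label{lem:trace}
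For all $k\le K$, the matrix $I-M_kM_k^\top$ is positive semidefinite and has trace $\tO(N)$.
\end{lemma}
\begin{proof}
Since $\eta\|\Psi_k\|_\op^2\le1$, we have $\|M_k\|_\op\le1$. Let $X_k=\Psi_kM_k$ and $Q_k=\Psi_k^\top X_k$. The rank of $Q_k$ is at most $N$, so for every matrix $M$,
\begin{equation}\label{eq:rank}
|\ip{Q_k}M|\le\sqrt N\,\|Q_k\|\,\|M\|_\op .
\end{equation}
By Taylor expansion and Lemma~\ref{lem:rep}, $\Psi_{k+1}=\Psi_k-\eta\lambda\Psi_k\mathsf B_k$ with $\|\mathsf B_k\|_\op=\tO(1)$, up to an error of $\eta^2N^C$ plus $\eta$ times a negligible quantity. Expanding $X_{k+1}$ and using \eqref{eq:rank},
\begin{align*}
\|X_{k+1}\|^2&\le\|X_k\|^2-2\eta\|Q_k\|^2-2\eta\lambda\ip{Q_k}{\mathsf B_kM_k}+\eta\lambda^2\\
&\le\|X_k\|^2-\eta\|Q_k\|^2+\eta Nb^2,
\end{align*}
where $b=\gamma^C\lambda$. Moreover $\|X_k\|^2=\ip{Q_k}{M_k}\le\sqrt N\|Q_k\|$. So $\chi_k=\|X_k\|^2/N$ satisfies $\chi_{k+1}\le\chi_k-\eta(\chi_k^2-b^2)$. By concavity of the logarithm,
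\[
\log(\chi_{k+1}+b)-\log(\chi_k+b)\le-\eta(\chi_k-b).
\]
Hence $\eta\sum_{j<k}\chi_j\le\eta kb+\log(1+\chi_0/b)=\tO(1)$. Finally, $\|M_{j+1}\|^2\ge\|M_j\|^2-2\eta N\chi_j$, so $m-\|M_k\|^2=\tO(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Choose an integer $n=\tO(N)$ that is at least $2N$ and at least $16$ times the trace bound of Lemma~\ref{lem:trace}. Fix $k\le K_-$. Then $k\le K$ and $\alpha_k^d\ge N\gamma^C$, with $C$ as large as we wish. Call a set of points $x_i'\in\Omega$ \emph{separated} if the points $z_i=\tau(x_i')$ have mutual distances at least $\gamma/\alpha_k$.

\textbf{Step 1: small outputs force a small projection.} Take a separated set of size $n'\in[n/4,n]$. Let $\cS$ be the span of the vectors $\bar\phi_k(x_i')$, with orthogonal projection $P_\cS$. Fix a real, even Schwartz function $\mathcal K$ with $\mathcal K(0)=1$ and Fourier support in $\{\|\xi\|\le c_0\}$. For a unit vector $\mathsf b\in\RR^{n'}$, put
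\[
F(z)=\sum_i\mathsf b_i\,\mathcal K(\alpha_k(z-z_i)).
\]
Separation and the rapid decay of $\mathcal K$ and $\mathcal K*\mathcal K$ give, by the Schur test,
\[
\sum_i\mathsf b_iF(z_i)=1+o(1),\qquad\|F\|^2_{L^2}\le C\alpha_k^{-d}.
\]
Hence $\|F\|_*^2\le C\alpha_k$, and Lemma~\ref{lem:band} gives $F\circ\tau\approx\mathsf a\cdot\bar\phi_k$ with $\|\mathsf a\|=\tO(\sqrt{\alpha_k/m})$. Pairing with $\mathsf a$ shows that
\[
\Big\|\sum_i\mathsf b_i\bar\phi_k(x_i')\Big\|\ge\gamma^{-C}\sqrt{m/\alpha_k}.
\]
Thus $\dim\cS=n'$, and $\|P_\cS v\|\le\tO(\sqrt{\alpha_k/m})\,\big(\sum_i|v\cdot\bar\phi_k(x_i')|^2\big)^{1/2}$ for every $v$.

Suppose now that $\|W^0\|\le\gamma m^{-1/2}$ and $\|f(\theta^k;x_i')\|\le B$ for all $i$. Lemma~\ref{lem:compare} and $\beta_k=\alpha_k\sqrt m$ give
\[
\|P_\cS v^k\|\le\tO\Big(m^{-3/4}+\frac{\sqrt n}{m\sqrt{\alpha_k}}\Big).
\]
Since $\alpha\le N^{7/(6d)}$ and $\alpha_k\ge N^{1/d}$, we have $q^k\ge N^{-1/(6d)}$. Relative to $q^k\sqrt n/m$, the two terms are $\tO(N^{-1/24})$ and $\tO(N^{-1/(3d)})$. Therefore
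\begin{equation}\label{eq:small}
\|P_\cS v^k\|\le\gamma^{-1}q^k\sqrt n/m .
\end{equation}

\textbf{Step 2: a small projection is unlikely.} By Lemma~\ref{lem:trace}, the compression of $M_kM_k^\top$ to $\cS$ has at least $n/4-n/8=n/8$ eigenvalues that are at least $1/2$. By \eqref{eq:affine}, $v^k$ is Gaussian, with covariance at least $\frac12(q^k/m)^2I$ on the span of the corresponding eigenvectors. Bound its density on this span by the maximum and multiply by the volume of a ball. For a fixed separated set, \eqref{eq:small} then has probability at most $(C/\gamma)^{n/8}$ over $W^0$.

\textbf{Step 3: an independent test sample.} Let $\mathcal B_k$ be the event that $\|W^0\|\le\gamma m^{-1/2}$ and
\[
\pi\{x:\|f(\theta^k;x)\|\le B\}>1/2 .
\]
Draw $n$ independent test points from $\pi$. Since the density is bounded, a given point violates separation from some other point with probability at most $Cn(\gamma/\alpha_k)^d=o(1)$. So with probability $1-o(1)$, at most $n/12$ points do. For each $W^0\in\mathcal B_k$, with probability $1-o(1)$ at least $n/3$ test points satisfy $\|f(\theta^k;x)\|\le B$.

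Consequently, for each $W^0\in\mathcal B_k$, with probability at least $1/2$ some separated subset of size at least $n/4$ satisfies \eqref{eq:small}. There are at most $2^n$ subsets, so Step~2 and Fubini's theorem give
\[
\mathbb P(\mathcal B_k)\le2\cdot2^n(C/\gamma)^{n/8}\le e^{-2N}.
\]
Since $K\le N^Ce^N$, with high probability none of these events occurs. With high probability we also have $\|W^0\|\le\gamma m^{-1/2}$. Then, for every $k\le K_-$, we have $\|f(\theta^k;x)\|>B$ on a set of $\pi$-measure at least $1/2$. On that set, $\|Tf_{\theta^k}-g\|\ge B-\sup\|g\|\ge1$.
\end{proof}

\end{document}
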